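# Sharp Error Bounds for Pessimistic Learning to Rank with Known or Unknown Position Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic off-policy optimization returns the ranked list whose value has the highest lower confidence bound. The existing guarantee for click models adds up one Hoeffding width per optimal item and treats the position bias as known. We prove one bound for the cascade, dependent-click, and position-based models that improves on both points. Each position is charged its contribution to the value, times the square root of an effective resistance of the logged data. Under uniform logging in the cascade and dependent-click models, this removes the factor of the list length $K$ and gives the minimax rate up to logarithms. In the position-based model, the bound holds with unknown examination probabilities and requires coverage of the optimal list only. It uses the plain resistance once that falls below about $1/K$. We show that both the resistance and this threshold are necessary, up to logarithmic factors.

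## 1 Introduction

Ranking systems are often improved from click logs, because testing a poor ranker on users is expensive. Logs cover the items unevenly, so the list with the best estimated value may simply be the luckiest. Cief, Kveton, and Kompan [1] address this by maximizing a *lower confidence bound (LCB)* under a click model. Their main theorem bounds the error in context $X$, with probability at least $1-\delta$, by

$$
2\sum_{a\in A_{*,X}}\sqrt{\frac{\log(|\mathcal E||\mathcal X|/\delta)}{2n_{a,X}}}. \tag{1}
$$

Here $\mathcal E$ and $\mathcal X$ are the sets of items and contexts, $A_{*,X}$ is the optimal list of $K$ items, and $n_{a,X}$ counts the observations of item $a$. Only the optimal items need to be well observed.

The bound has two limitations. It charges all positions equally, however little they contribute to the value. It also assumes known position parameters, and for the position-based model it is stated only as an approximation.

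The second limitation cannot be removed by plugging in estimates. Suppose that one article is always shown first and has a 10% click rate, while another is always shown fifth and has a 4% click rate. A million impressions of each do not reveal which is better. The answer depends on other items that connect the two positions, possibly through long chains of rarely shown items. A guarantee must measure these connections without requiring the whole log to be informative.

Our contributions are:

- We prove an error bound that is at most a constant multiple of (1) in the setting of [1], and can be smaller by a factor of order $K$. For $n$ uniformly logged lists, the rate $\tilde O(K\sqrt{|\mathcal E|/n})$ becomes $\tilde O(\sqrt{|\mathcal E|/n})$ in the cascade and dependent-click models.
- In the position-based model, our bound holds without approximation, for any non-adaptive log and any set of unknown examination probabilities. The parameters need not be identifiable, and items outside the optimal list may be arbitrarily rare.
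- We prove three lower bounds. The uniform-logging rates are minimax optimal up to logarithms, and the dependence on resistance is unavoidable. In addition, some logs have resistance $O(\log^3K/K)$, and yet every algorithm loses a constant fraction of the optimal value.

## 2 Related Work

**Pessimistic Off-Policy Optimization:** The argument that LCBs need coverage of only one policy is standard [2, 3], and we use it unchanged. The closest successor of [1] that we know is Liu et al. [4], who study offline combinatorial bandits. In the cascade model, they weight each item by its examination probability. We improve their bound by up to $\sqrt K$ (Section 7). Their method can handle unknown position bias if item-position pairs are treated as separate arms, but every optimal pair must then be logged. The idea that variance-aware intervals save $\sqrt K$ in cascades comes from the online analysis of Vial et al. [5].

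**Position Bias Estimation:** Position bias can be estimated from items logged at several positions [6]. Gollapudi and Panigrahy [7] and Chen et al. [8] relate identifiability to the connectivity of a graph built from the log. Recent work also models epistemic uncertainty in relevance and bias [9]. We use the item-position graph to obtain finite-sample guarantees for the chosen list, including when the graph is disconnected.

**Effective Resistance and Conditional Inference:** Resistance governs estimation from pairwise comparisons when there are sufficiently many comparisons [10, 11]. Yang and Ma [12] give entrywise bounds on general graphs in terms of algebraic connectivity. These results involve conditions on the whole graph, while pessimism calls for a bound that depends only on the pair being estimated.

Several of our tools are classical. We convert probabilities to odds with a device akin to case-base sampling [13], and remove nuisance parameters by conditioning, as in the Rasch model [14]. The proofs use stable polynomials [15, 16], the capacity argument of Gurvits [17], and moment matching [18]. Our main technical steps are a lower bound on the information that survives the conditioning (Lemma 11) and the construction that shows its threshold is needed (Theorem 7).

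## 3 Setting

We follow the notation of [1]. Let $\Pi_K(\mathcal E)$ be the set of lists $A=(a_1,\dots,a_K)$ of distinct items. The logged dataset is $\mathcal D=\{(X_t,A_t,Y_t)\}_{t=1}^n$, where $Y_t\in\{0,1\}^K$ records the clicks. The logging policy does not adapt to these clicks. We therefore condition on the *design* $(X_t,A_t)_{t=1}^n$, which is arbitrary unless stated otherwise. Given the design, rounds are independent. An *impression* is a pair of a round and a position, and there are $m=nK$ of them.

Item $a$ has an unknown attraction probability $\theta_{a,X}\in[0,1]$ in context $X$. A click model defines the value $V(A,X)$ of a list, and we write $V_*=\max_A V(A,X)$. The *error* of a list $\hat A_X$ is $V_*-V(\hat A_X,X)$. We fix $\delta\in(0,1)$ and set

$$
\ell=\log(3K|\mathcal E||\mathcal X|/\delta),\qquad \eta=e^{-\ell}\le 1/3 .
$$

All constants are absolute, and $\tilde O$ hides logarithmic factors.

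## 4 Pessimistic Optimization

We keep the decision rule of [1] and change the confidence bounds.

> **Algorithm 1.** Given $\mathcal D$, compute the LCBs of Section 6 and combine them into list LCBs $L(A,X)$ as in Section 5. For each context $X$, return $\hat A_X\in\arg\max_{A\in\Pi_K(\mathcal E)}L(A,X)$.

When the position bias is unknown, we bound the click probability of an item at a position directly. This product can be well determined even when neither of its factors is.

## 5 Structured Pessimism

In each click model, we write $V(A,X)=\sum_k v_k(A,X)$, where $v_k$ is the *contribution* of position $k$. We drop $X$ when it is fixed.

### 5.1 Cascade and Dependent-Click Models

In the *dependent-click model (DCM)*, the user scans the list from the top and clicks on each attractive item that is examined. After a click at position $k$, the user leaves satisfied with probability $\bar\lambda_k=1-\lambda_k$. The *cascade model (CM)* is the case $\bar\lambda_k=1$. The value is $V(A)=1-\prod_k(1-\bar\lambda_k\theta_{a_k})$.

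Let $\prec$ order the positions by decreasing $\bar\lambda_k$, with ties broken from the top. We define

$$
\tau_k=\prod_{j\prec k}(1-\bar\lambda_j\theta_{a_j}),\qquad v_k=\tau_k\bar\lambda_k\theta_{a_k}.
$$

Given item LCBs $L(a)\in[0,1]$, let $L(A)=1-\prod_k(1-\bar\lambda_kL(a_k))$. This is maximized by placing the $K$ largest LCBs in the order $\prec$ [19]. Algorithm 1 thus needs only the order of the $\lambda_k$.

### 5.2 Position-Based Model

In the *position-based model (PBM)*, clicks are independent, and item $a$ at position $k$ is clicked with probability $p_k\theta_{a,X}$. The value is the expected number of clicks, so $v_k=p_k\theta_{a_k}$. Given LCBs $L(a,k)$ on $p_k\theta_a$, let $L(A)=\sum_kL(a_k,k)$. This is maximized by bipartite matching.

Any subset of the examination probabilities $p_k$ may be known, including none, and their order need not be known. They are shared by all contexts. If they vary with the context, the method can be applied to each context separately.

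## 6 Lower Confidence Bounds on Click Probabilities

### 6.1 Closed-Form Bounds

In the CM and DCM, we count an impression as an observation if no item above it is clicked. Let $n_{a,X}$ be the number of observations of $a$ in context $X$, and $S_{a,X}$ the number of clicks among them. Theorem 3 also holds for any other counting rule under which the clicks are conditionally binomial, as assumed in the analysis of [1].

In the PBM with all $p_k$ known, let $S_{a,X}$ count all clicks on $a$. Let $n_{a,X}$ be the sum of $p_k$ over its impressions, which is its expected number of examinations.

In these cases we use

$$
L(a,X)=\big(\sqrt{S_{a,X}}-\sqrt\ell\big)_+^2\big/\,n_{a,X}, \tag{2}
$$

with $L(a,X)=0$ if $n_{a,X}=0$. In the PBM, we set $L(a,k,X)=p_kL(a,X)$.

### 6.2 Conditional Bounds for Unknown Position Bias

The *click network* is a bipartite multigraph. It has one *item node* for each pair $(a,X)$ and one *position node* for each position with unknown $p_k$. All positions with known $p_k$ share one further position node, the *ground*. Impression $i$ is an edge between its item node $u_i$ and its position node $s_i$. Its *conductance* $q_i$ is its click probability.

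For a known position, let $\kappa_k=p_k$ and give the ground the weight $w_s=1$. For an unknown position, let $\kappa_k=1$ and give its node the weight $w_s=p_k$. Then $q_i=\kappa_i\theta_{u_i}w_{s_i}$, where $\kappa_i$ is the known factor of the position of $i$.

We first randomize the log by tossing a fair coin for each impression. On tails, we keep the impression with label $Z_i=0$. On heads, we keep it with label $Z_i=1$ if it was clicked, and discard it otherwise. Impression $i$ is kept with probability $(1+q_i)/2$. Given the kept set $I$, the labels are independent and $Z_i$ has *odds* $q_i$. Let $D_v$ be the sum of the labels on the edges at node $v$.

Now fix $u=(a,X)$ and the node $s$ of position $k$, and let $\psi=\theta_uw_s$. We condition on

$$
\mathcal F=\sigma\big(I,(D_v)_{v\ne u,s}\big).
$$

This fixes $D_s-D_u$, because the network is bipartite. Let $h_j$ be the sum of $\prod_{i\in I}\kappa_i^{z_i}$ over the labelings $z\in\{0,1\}^I$ that have label sum $j$ at $u$ and the observed sums at all $v\ne u,s$. For $\psi>0$,

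$$
\mathbb P(D_u=j\mid\mathcal F)\propto h_j\psi^j ,
$$

and no other unknown parameter appears. We invert the one-sided exact test:

$$
G(y)=\frac{\sum_{j\ge D_u}h_jy^j}{\sum_jh_jy^j},\qquad L(a,k,X)=\kappa_k\inf\{y>0:G(y)>\eta\}. \tag{3}
$$

The only tuning parameter is $\delta$. Appendix A discusses computation.

## 7 Analysis

We first define the measure of coverage. We then bound the widths for items and lists, deduce the error bound, and specialize it to particular logging policies. The proofs are in Appendix B.

The *effective resistance* between nodes $u$ and $s$ of the click network is defined by

$$
\frac1{R(u,s)}=\min\Big\{\sum_iq_i(x_{u_i}-x_{s_i})^2:\ x_u=1,\ x_s=0\Big\}, \tag{4}
$$

where $x$ assigns a real *potential* to each node. We call the sum the *energy* of $x$. When $u=(a,X)$ and $s$ is the node of position $k$, we write $R(a,k,X)$.

For a set $J\ni s$ of position nodes, let $R^J$ be the resistance when only the edges at $J$ are retained. Call $J$ *admissible* if

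$$
J=\{s\}\qquad\text{or}\qquad C_0\,(|J|-1)\log(m+1)\,R^J(u,s)\le1,
$$

where $C_0$ is a constant fixed in Appendix B. Let $\bar R(a,k,X)$ be the smallest $R^J(u,s)$ over admissible sets. Taking $J$ to be all position nodes shows that

$$
\bar R=R\qquad\text{whenever}\qquad R\le\frac1{C_0K\log(m+1)}. \tag{5}
$$

Taking $J=\{s\}$ shows that $1/\bar R$ is at least the expected number of clicks on $a$ at position $k$.

If all $p_k$ are known, the network is a star and $\bar R=R=1/(n_{a,X}\theta_{a,X})$. We use this formula as the definition in the CM and DCM. Finally, let

$$
\omega(a,k,X)=\min\Big\{1,\ C\sqrt{\ell\,\bar R(a,k,X)}\Big\},
$$

where $C=4$ for the LCB (2) and $C=C_0$ for the LCB (3).

**Lemma 1 (Relative width for items).** *With probability at least $1-\delta$, the following holds for all $a,k,X$. In the CM and DCM,*

$$
(1-\omega(a,k,X))\,\theta_{a,X}\le L(a,X)\le\theta_{a,X}.
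$$

*In the PBM,*

$$
(1-\omega(a,k,X))\,p_k\theta_{a,X}\le L(a,k,X)\le p_k\theta_{a,X}.
$$

**Lemma 2 (Width for lists).** *On the event of Lemma 1, for all $A$ and $X$,*

$$
0\le V(A,X)-L(A,X)\le\sum_kv_k(A,X)\,\omega(a_k,k,X).
$$

**Theorem 3 (Error of pessimism).** *Consider the CM, the DCM, or the PBM with any set of unknown examination probabilities. For every design, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
V(A,X)-V(\hat A_X,X)\le\sum_{k=1}^Kv_k(A,X)\,\min\Big\{1,\ C\sqrt{\ell\,\bar R(a_k,k,X)}\Big\}
$$

*for all contexts $X$ and all lists $A$, in particular for $A=A_{*,X}$.*

From now on, $a_k$, $v_k$, $\tau_k$, and $R_k=R(a_k,k,X)$ refer to an optimal list.

**Known Position Parameters:** In the CM and DCM, Theorem 3 and the Cauchy–Schwarz inequality bound the error by

$$
4\sum_k\tau_k\bar\lambda_k\sqrt{\frac{\theta_{a_k}\ell}{n_{a_k}}}\ \le\ 4\sqrt{V_*\,\ell\sum_k\frac{\tau_k\bar\lambda_k}{n_{a_k}}}. \tag{6}
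$$

In the PBM, the bound is $4\sum_kp_k\sqrt{\theta_{a_k}\ell/n_{a_k}}$. Up to a constant, every term of (1) is thus multiplied by a factor of at most one. In (6), the sum of the widths is also replaced by a weighted Euclidean norm.

For the CM, the 1-norm coverage bound of [4, Theorem 1] reads $\tilde O\big(\sqrt{H\sum_k\tau_k/\mathbb E n_{a_k}}\big)$, where $H=\sum_k\tau_k\in[1,K]$. Our bound replaces $H$ with $V_*\le1$.

**Unknown Position Bias:** When the optimal pairs satisfy the condition in (5), the error is $O(\sum_kv_k\sqrt{\ell R_k})$. Nothing is required of the other resistances. The threshold scales with the number of positions, although there are also $|\mathcal E||\mathcal X|$ unknown attraction probabilities. Positions may therefore be connected entirely through items that are shown twice each.

The choice $J=\{s\}$ shows that the bound is never worse, up to a constant, than the one obtained by treating item-position pairs as separate arms.

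We now turn to uniform and near-optimal logging.

**Corollary 4 (Logging from a candidate set).** *Fix a context $X$ and a set $\mathcal B\subseteq\mathcal E$ that contains its $K$ most attractive items. Suppose that its $n_X$ lists are drawn independently and uniformly from $\Pi_K(\mathcal B)$. With probability at least $1-2\delta$, the error in the CM and DCM is at most*

$$
16\sqrt{V_*|\mathcal B|\ell/n_X}.
$$

*In the PBM, with known or unknown $p_k$, it is*

$$
O\left(\sqrt{\frac{V_*|\mathcal B|\ell}{n_X}}+\frac{K|\mathcal B|(\ell+\log(m+1))}{n_X}\right).
$$

Uniform logging is the case $\mathcal B=\mathcal E$. For error $\varepsilon\le1$, the analysis in [1] requires $\tilde O(K^2|\mathcal E|/\varepsilon^2)$ lists. We require $\tilde O(|\mathcal E|/\varepsilon^2)$ in the CM and DCM. In the PBM we require $\tilde O(K|\mathcal E|/\varepsilon^2)$, even without knowing the position bias. A logger that shuffles the optimal items has $|\mathcal B|=K$, and then the catalog size enters only through $\ell$.

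## 8 Lower Bounds

The results below allow randomized algorithms, and their proofs are in Appendix C. The first matches the sample sizes just stated. It covers the DCM because the CM is a special case.

**Theorem 5 (Uniform logging).** *Consider one context with uniform logging and $n\ge|\mathcal E|\ge2K$. Every algorithm has expected error at least $\sqrt{|\mathcal E|/n}/128$ in some CM, and at least $\sqrt{K|\mathcal E|/n}/128$ in some PBM with known $p_k=1$.*

The second shows that resistance is the right measure in general click networks.

**Theorem 6 (Resistance is necessary).** *Fix any design and any PBM with all $p_k>0$ and all unknown parameters at most $1/2$.*

*(a) Fix $a,k,X$ and $\eta<1/8$. Let $\tilde L$ be a statistic that exceeds $p_k\theta_{a,X}$ with probability at most $\eta$, for all values of the unknown parameters. In the given PBM, with probability at least $3\eta$,*

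$$
\tilde L\le p_k\theta_{a,X}\Big(1-\tfrac13\min\Big\{1,\sqrt{R(a,k,X)\log\tfrac1{8\eta}}\Big\}\Big).
$$

*(b) Suppose that $|\mathcal E|\ge3K$ and that the largest resistance between two position nodes is $\Delta\in(0,1]$. For every large enough $M$, we can add one context to the design and find two PBMs with the following properties. Their parameters in the old contexts are within a factor of $2$ of the given ones. In the new context, each optimal item is shown $M$ times and all $R_k\le2\Delta$. In one of the two PBMs, any given algorithm has expected error $\Omega(V_*\sqrt\Delta)$ in that context.*

The error in (b) is $\Omega(\sum_kv_k\sqrt{R_k})$ however large $M$ is. Hence (1) cannot hold when the position bias is unknown.

The third result shows that $\bar R$ cannot be replaced by $R$ in Theorem 3.

**Theorem 7 (The threshold is necessary).** *For all large $K$, there are a design with two contexts, $3K$ items, and $n=O(K^6)$, and a family of PBMs, with the following properties in the second context. In every member of the family, the positions with $R_k=O(\log^3K/K)$ contribute at least $(1-2/K)V_*$, and*

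$$
\sum_kv_k\sqrt{R_k}=O\Big(V_*\sqrt{\log^3K/K}\Big).
$$

*Nevertheless, every algorithm has expected error at least $V_*/20$ in some member.*

For logs of polynomial size, resistances below $c/(K\log K)$, with $c$ a small constant, guarantee relative error $\tilde O(\max_k\sqrt{R_k})$. Resistances of order $\log^3K/K$ do not guarantee that it vanishes at all.

## 9 Conclusions

We bound the error of pessimistic ranking by a sum of relative widths, weighted by the contributions of the positions. With known position parameters, this gives the optimal dependence on the list length under uniform logging. With unknown position bias, item counts are replaced by effective resistances, subject to a threshold near $1/K$ that no algorithm can avoid.

Our upper and lower bounds differ by logarithmic factors, and the lower bounds on the error are worst-case statements. The constant $C_0$ is large, although it appears only in the analysis. The LCB (3) can be approximated in polynomial time, but we do not claim that this is practical, and we report no experiments. Logging policies that adapt to past clicks are not covered.

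## A Computing the Conditional Bounds

Each $h_j$ is a coefficient of $\prod_{i\in I}(y_{u_i}+\kappa_iy_{s_i})$. It therefore equals the permanent of a nonnegative $|I|\times|I|$ matrix, divided by known factorials. Such permanents have a fully polynomial randomized approximation scheme [20].

Approximating every $h_j$ within a factor of $\sqrt2$ gives a nondecreasing function $\tilde G$ with $G/2\le\tilde G\le2G$. We can then use $\tilde G$ in (3) with threshold $\eta/2$, and locate the crossing by bisection. The proof of Lemma 1 establishes $G(\psi)>\eta$ and $G(\psi e^{-\gamma})\le\eta/4$. It therefore covers this variant, once the failure probability of the scheme is added to $\delta$.

## B Proofs of the Error Bounds

### B.1 Auxiliary Lemmas

A real polynomial is *stable* if it does not vanish when all variables lie in the open upper half-plane. Differentiation and substitution of a real number for a variable preserve stability or give zero [16, Lemma 2.4]. So does extracting the coefficient of a power of one variable.

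A stable univariate polynomial has only real roots. If its coefficients are nonnegative, they are log-concave without internal zeros, and are proportional to the law of a sum of independent Bernoulli variables.

The first lemma is a coarse form of Gurvits's capacity argument [17].

**Lemma 8.** *Let $f$ be a stable polynomial in $d$ variables, with nonnegative coefficients and degree at most $m$ in each variable. If $f_{\mathbf j}>0$, then some $y\in(0,\infty)^d$ satisfies $f(y)\le(m+1)^df_{\mathbf j}y^{\mathbf j}$.*

*Proof.* For $d=1$, log-concavity gives $y>0$ at which $f_jy^j$ is the largest of at most $m+1$ terms. For $d>1$, let $g$ be the coefficient of $y_d^{j_d}$ in $f$. It is stable, so induction gives a positive $y'$ with

$$
0<g(y')\le(m+1)^{d-1}f_{\mathbf j}\prod_{r<d}(y'_r)^{j_r}.
$$

Now apply the univariate case to $f(y',\cdot)$. ∎

For a bounded random variable $T$, define

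$$
\alpha(T)=\frac{(\mathbb Ee^T)^2}{\mathbb Ee^{2T}}\le1,
$$

and define $\alpha(T\mid\mathcal G)$ using conditional expectations. Adding a constant to $T$ does not change $\alpha$, and $\alpha$ is multiplicative over independent summands.

**Lemma 9.**

*(a) $\alpha(T)\le\mathbb E\,\alpha(T\mid\mathcal G)$ for any $\sigma$-field $\mathcal G$.*

*(b) If $T$ lies in an interval of length $1$, then $\alpha(T)\le1-e^{-2}\operatorname{Var}T$.*

*(c) Let $S$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$, and let $\Lambda(\gamma)=\log\mathbb Ee^{\gamma(S-\mu)}$. Then $\gamma^2\sigma^2/3\le\Lambda(\gamma)\le\gamma^2\sigma^2$ for $|\gamma|\le1$, and $\alpha(S)\ge e^{-5\sigma^2}$.*

*Proof.* (a) Apply Cauchy–Schwarz to $\mathbb Ee^T=\mathbb E\sqrt{\alpha(T\mid\mathcal G)\,\mathbb E[e^{2T}\mid\mathcal G]}$.

(b) Shift $T$ into $[-1,0]$, where the exponential has slope at least $e^{-1}$. Then $1-\alpha(T)=\operatorname{Var}(e^T)/\mathbb Ee^{2T}\ge e^{-2}\operatorname{Var}T$.

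(c) We have $\Lambda''=\sum_i\pi_i(1-\pi_i)$ and $\Lambda'''=\sum_i\pi_i(1-\pi_i)(1-2\pi_i)$, where $\pi_i$ are the exponentially tilted means. Thus $|\Lambda'''|\le\Lambda''$, and $e^{-|\gamma|}\sigma^2\le\Lambda''(\gamma)\le e^{|\gamma|}\sigma^2$. Integrating twice gives the first claim and $\Lambda(2)\le(e^2-3)\sigma^2\le5\sigma^2$. Finally, $\alpha(S)=e^{2\Lambda(1)-\Lambda(2)}$ and $\Lambda(1)\ge0$. ∎

For weights $q_i\in[0,1]$, reals $x_i$, and a finite index set $B$, let $q(B)=\sum_{i\in B}q_i$ and

$$
\mathcal V(B)=\min_y\sum_{i\in B}q_i(x_i-y)^2=\frac1{q(B)}\sum_{\{i,j\}\subseteq B}q_iq_j(x_i-x_j)^2, \tag{7}
$$

with $\mathcal V(B)=0$ if $q(B)=0$.

**Lemma 10.** *The set $B$ contains disjoint groups $g$ with $q(g)\le7$ and $\sum_g\mathcal V(g)\ge\mathcal V(B)/14$.*

*Proof.* Let $W=q(B)$. If $W\le4$, use one group. Otherwise, let $r=\lfloor W/4\rfloor\ge W/8$, and let $y$ be a weighted median of the $x_i$. By symmetry, assume that $B^+=\{i:x_i>y\}$ satisfies $\sum_{i\in B^+}q_i(x_i-y)^2\ge\mathcal V(B)/2$.

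Since $q(B\setminus B^+)\ge W/2\ge2r$, we can greedily take $r$ disjoint blocks from $B\setminus B^+$, each of weight in $[1,2)$. Since $q(B^+)\le W/2\le4r$, we can split $B^+$ into $r$ parts of weight at most $5$, by always adding to the lightest part. Join each part with one block to form a group $g$. In (7), keep only the pairs between the part and the block. This gives

$$
\mathcal V(g)\ge\frac17\sum_{i\in g\cap B^+}q_i(x_i-y)^2 .
$$

Summing over the groups proves the claim. ∎

### B.2 The Conditional Variance

Fix $u$, $s$, and $\mathcal F$ as in Section 6.2. Given $I$, consider the stable polynomial

$$
\Phi(y)=\prod_{i\in I}(y_{u_i}+q_iy_{s_i}).
$$

Each labeling contributes a monomial whose coefficient is proportional to its probability. The exponent of a position node $l$ is $D_l$. The exponent of an item node $b$ is its number of kept edges minus $D_b$.

Extract the observed powers of all variables other than $y_u$ and $y_s$, and set $y_u=1$. The result is proportional to the generating function of $D_s$ given $\mathcal F$. Hence, given $\mathcal F$, the variable $D_u$ is distributed as a constant plus a sum of independent Bernoulli variables. Let $\mu$ and $\sigma^2$ be its conditional mean and variance.

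Set $c_0=e^{-9}/56$ and $C_0=12/c_0$.

**Lemma 11.** *For every set $J\ni s$ of position nodes, with $d=|J|-1$,*

$$
\mathbb Ee^{-5\sigma^2}\le e^2(m+1)^{3d}\exp\big(-c_0/R^J(u,s)\big).
$$

*Proof.* By Lemma 9(c), it suffices to bound $\mathbb E\,\alpha(D_u\mid\mathcal F)$. By Lemma 9(a), this can only increase if we also condition on the labels of all kept edges outside $J$. Those edges are independent of the rest, so we may delete them and assume that $J$ contains all position nodes.

Let $\mathcal H$ be generated by $I$ and the sums $D_b$ at the item nodes $b\ne u$. Let $\mathbf D=(D_l)_{l\in J\setminus\{s\}}$. For $x\in\mathbb R^J$ with $x_s=0$, define

$$
T_x=D_u-\sum_{l\in J}x_lD_l .
$$

*Step 1: Removing the conditioning on positions.* The polynomial

$$
f(y)=\mathbb E\Big[e^{2D_u}\prod_{l\ne s}y_l^{D_l}\,\Big|\,\mathcal H\Big]
$$

is stable. Up to a positive factor, it is obtained from $\Phi$ by extracting the powers at the item nodes $b\neq u$ and setting $y_u=e^{-2}$ and $y_s=1$.

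For each possible value $\mathbf j$ of $\mathbf D$, Lemma 8 with $y_l=e^{-2x_l}$ gives an $x$ such that

$$
\mathbb E[e^{2T_x}\mid\mathcal H]\le(m+1)^d\,\mathbb E[e^{2T_x}\mathbf 1\{\mathbf D=\mathbf j\}\mid\mathcal H].
$$

On the event $\mathbf D=\mathbf j$, the variables $T_x$ and $D_u$ differ by a constant. Therefore

$$
\mathbb P(\mathbf D=\mathbf j\mid\mathcal H)\,\alpha(D_u\mid\mathcal H,\mathbf D=\mathbf j)
=\frac{\mathbb E[e^{T_x}\mathbf 1\{\mathbf D=\mathbf j\}\mid\mathcal H]^2}{\mathbb E[e^{2T_x}\mathbf 1\{\mathbf D=\mathbf j\}\mid\mathcal H]}
\le(m+1)^d\alpha(T_x\mid\mathcal H).
$$

Summing over at most $(m+1)^d$ values gives

$$
\mathbb E[\alpha(D_u\mid\mathcal F)\mid\mathcal H]\le(m+1)^{2d}\sup_x\alpha(T_x\mid\mathcal H). \tag{8}
$$

*Step 2: Clipping the potential.* Let $\bar x$ be $x$ clipped to $[0,1]$. Put $r=x-\bar x$, $T=T_{\bar x}$, and $U=T_x-T$. All expectations in this step are conditional on $\mathcal H$. We show that $\alpha(T_x)\le\alpha(T)$.

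Under any tilt by $e^{\beta T+\beta'U}$, different items are independent. The labels at $u$ are independent. The labels at any other item are independent Bernoulli variables conditioned on their sum. We claim that $\operatorname{Cov}(T,U)\ge0$ under every such tilt.

An edge $i$ at $u$ contributes $-\operatorname{Var}(Z_i)(1-\bar x_{s_i})r_{s_i}$. This is nonnegative, because $r_{s_i}>0$ implies $\bar x_{s_i}=1$. Another item has a fixed label sum $D$, and so contributes

$$
\sum_{\{i,j\}}-\operatorname{Cov}(Z_i,Z_j)\,(\bar x_{s_i}-\bar x_{s_j})(r_{s_i}-r_{s_j}).
$$

Each covariance is a nonnegative multiple of $e_{D-2}e_D-e_{D-1}^2$, where the $e_\bullet$ are the elementary symmetric polynomials in the item's remaining odds. By Newton's inequalities, it is nonpositive. Both $\bar x_l$ and $r_l$ are nondecreasing functions of $x_l$, so the claim follows.

The mixed derivative of $\log\mathbb Ee^{\beta T+\beta'U}$ is this covariance. Integrating it over $[1,2]\times[0,2]$ gives the second inequality below, and the first is Cauchy–Schwarz:

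$$
\alpha(T+U)\le\frac{\mathbb Ee^T\,\mathbb Ee^{T+2U}}{\mathbb Ee^{2T+2U}}\le\frac{(\mathbb Ee^T)^2}{\mathbb Ee^{2T}}=\alpha(T).
$$

*Step 3: Discretization.* Round $\bar x$ down to multiples of $1/m$. This adds a variable in $[0,1]$ to $T$, which changes $\alpha$ by a factor of at most $e^2$. There are $(m+1)^d$ grid points, so (8) yields

$$
\mathbb E\,\alpha(D_u\mid\mathcal F)\le e^2(m+1)^{3d}\sup_{x\in[0,1]^J,\ x_s=0}\mathbb E\,\alpha(T_x\mid\mathcal H). \tag{9}
$$

*Step 4: A fixed potential.* Fix such an $x$ and write $x_i=x_{s_i}$. For each item node $b\ne u$, apply Lemma 10 to the set $B_b$ of all its impressions. The resulting groups are deterministic.

Let $\mathcal G\supseteq\mathcal H$ reveal $I$, the label sum of each group, and the labels of the ungrouped kept edges not at $u$. Given $\mathcal G$, the variable $T_x$ is a constant plus independent terms. There is a term $(1-x_i)Z_i$ for each kept edge at $u$, and a term $-\sum_{i\in I\cap g}x_iZ_i$ for each group $g$. So $\alpha(T_x\mid\mathcal G)$ is a product. Its factors depend on disjoint sets of impressions and are therefore independent.

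By Lemma 9(b), the factor of an edge at $u$ has expectation at most

$$
1-e^{-2}\,\frac{1+q_i}{2}\,\frac{q_i}{(1+q_i)^2}\,(1-x_i)^2\le\exp\big(-e^{-2}q_i(1-x_i)^2/4\big).
$$

Given $I$, a group $g$ has label sum $1$ with probability

$$
\frac{q(I\cap g)}{\prod_{i\in I\cap g}(1+q_i)}\ge e^{-7}q(I\cap g).
$$

In that case, the positive label is at $i$ with probability $q_i/q(I\cap g)$. The group's term then lies in $[-1,0]$ and has variance $\mathcal V(I\cap g)/q(I\cap g)$. By Lemma 9(b), the group's factor has expectation at most $1-e^{-9}\,\mathbb E\mathcal V(I\cap g)$. Each pair of impressions is kept with probability at least $1/4$, and $q(I\cap g)\le q(g)$. So (7) gives $\mathbb E\mathcal V(I\cap g)\ge\mathcal V(g)/4$.

Lemmas 9(a) and 10 now give

$$
\mathbb E\,\alpha(T_x\mid\mathcal H)\le\exp\Big(-c_0\Big[\sum_{i:\,u_i=u}q_i(1-x_i)^2+\sum_{b\ne u}\mathcal V(B_b)\Big]\Big).
$$

The bracket is the energy of a potential with $x_u=1$ and $x_s=0$. By (4), it is at least $1/R^J(u,s)$. Substituting into (9) completes the proof. ∎

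### B.3 Main Claims

**Proof of Lemma 1 for the LCB (2):** In the CM and DCM, whether $a$ is observed in a round does not depend on its own attraction indicators. Condition on all other randomness of the users. Then $n_{a,X}$ is fixed and $S=S_{a,X}$ is binomial. In the PBM, $S$ is directly a sum of independent Bernoulli variables. In both cases, its mean is $\nu=n_{a,X}\theta_{a,X}=1/\bar R$.

If $\nu=0$, the LCB is zero and the claim holds. Otherwise, the Chernoff exponent at level $z$, in either tail, is

$$
z\log(z/\nu)-z+\nu\ge(\sqrt z-\sqrt\nu)^2 .
$$

So $|\sqrt S-\sqrt\nu|\le\sqrt\ell$ with probability at least $1-2\eta$. On this event,

$$
\theta_{a,X}\ge L(a,X)\ge\theta_{a,X}\big(1-2\sqrt{\ell\bar R}\big)_+^2\ge\theta_{a,X}(1-\omega).
$$

A union bound over $a$ and $X$ finishes this case.

**Proof of Lemma 1 for the LCB (3):** If $\psi=0$, then $D_u=0$ or $D_s=0$. Thus $h_j=0$ for $j<D_u$, so $G\equiv1$ and the LCB is zero.

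Let $\psi>0$. The function $G$ is nondecreasing, and $G(\psi)$ is an exact conditional $p$-value. Hence $G(\psi)>\eta$ with probability at least $1-\eta$, which gives the upper inequality.

The lower inequality is trivial unless $C_0\sqrt{\ell\bar R}<1$, so assume this. Apply Lemma 11 to a set $J$ that attains $\bar R$. By Markov's inequality, with probability at least $1-\eta$,

$$
5\sigma^2\ge\frac{c_0}{\bar R}-3(|J|-1)\log(m+1)-(2+\ell)\ge\frac{c_0}{2\bar R}.
$$

Each subtracted term is at most $c_0/(4\bar R)$. For the first this is admissibility, and for the second we use $2+\ell\le3\ell\le3/(C_0^2\bar R)$. On this $\mathcal F$-measurable event,

$$
\gamma:=7\sqrt\ell/\sigma\le C_0\sqrt{\ell\bar R}<1.
$$

Lemma 9(c) and a Chernoff bound with parameter $\sqrt\ell/\sigma$ give $D_u\ge\mu-2\sigma\sqrt\ell$, except with conditional probability $\eta$. Let $\Lambda$ be the conditional log moment generating function of $D_u-\mu$. Then

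$$
G(\psi e^{-\gamma})\le\exp\big(-\gamma(D_u-\mu)-\Lambda(-\gamma)\big)\le\exp\big(14\ell-\tfrac{49}{3}\ell\big)=\eta^{7/3}\le\eta/4 .
$$

Thus $L(a,k,X)\ge\kappa_k\psi e^{-\gamma}\ge p_k\theta_{a,X}(1-\gamma)$. There are three failure events per triple $(a,k,X)$, and $3K|\mathcal E||\mathcal X|\eta=\delta$. ∎

**Proof of Lemma 2:** In the PBM, sum Lemma 1 over the positions. In the CM and DCM, telescoping along $\prec$ gives

$$
V(A)-L(A)=\sum_k\tau_k\bar\lambda_k\big(\theta_{a_k}-L(a_k)\big)\prod_{j\succ k}\big(1-\bar\lambda_jL(a_j)\big).
$$

The $k$-th term lies between $0$ and $v_k\,\omega(a_k,k,X)$. ∎

**Proof of Theorem 3:** On the event of Lemma 1, we have $V(\hat A_X,X)\ge L(\hat A_X,X)\ge L(A,X)$ for every $A$. Now apply Lemma 2 to $A$. ∎

**Proof of Corollary 4:** If $n_X<8|\mathcal B|\ell$, the claims follow from $V_*\le1$ in the CM and DCM, and from $V_*\le K$ in the PBM. Otherwise, every count used below is binomial with mean at least $n_X/|\mathcal B|\ge8\ell$. With probability at least $1-\delta$, all of them are at least half their means.

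*CM and DCM.* Let $\bar\theta$ be the average of the $K$ largest attraction probabilities, and let $H=\sum_k\tau_k\bar\lambda_k$. Both $\tau_k\bar\lambda_k$ and $\theta_{a_k}$ are nonincreasing along $\prec$. Chebyshev's sum inequality gives $1\ge V_*\ge H\bar\theta$, so $H\le\min\{K,1/\bar\theta\}$.

Given that $a\in\mathcal B$ is at position $k$, each item above it is attractive with probability at most $2\bar\theta$. The probability of observing $a$ in a round is therefore at least

$$
\frac1{|\mathcal B|}\sum_{k=1}^K\big(1-2(k-1)\bar\theta\big)_+\ge\frac{\min\{K,1/(4\bar\theta)\}}{2|\mathcal B|}\ge\frac{H}{8|\mathcal B|}.
$$

Hence $n_{a_k}\ge n_XH/(16|\mathcal B|)$, and (6) gives the claim.

*PBM.* Each pair in $\mathcal B\times[K]$ is shown at least $N=n_X/(2|\mathcal B|)$ times. Let $P=\sum_kp_k$ and $\Theta=\sum_{a\in\mathcal B}\theta_a$. Fix $k$ with $v_k>0$ and a potential that is feasible in (4) for $R_k$. Let $y$ be its $\theta$-weighted mean over $\mathcal B$, and $z$ its $p$-weighted mean over positions. Expanding around these means shows that its energy is at least

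$$
N\big[P\theta_{a_k}(1-y)^2+P\Theta(y-z)^2+\Theta p_kz^2\big].
$$

The three differences sum to $1$, so Cauchy–Schwarz gives

$$
R_k\le\frac1N\Big(\frac1{P\theta_{a_k}}+\frac1{P\Theta}+\frac1{\Theta p_k}\Big),\qquad\text{and hence}\qquad\sum_{k:\,v_k>0}v_kR_k\le\frac3N .
$$

By (5), $\omega(a_k,k,X)\le C_0\sqrt{\ell R_k}+C_0K\log(m+1)R_k$. Insert this into Theorem 3 and use $\sum_kv_k\sqrt{R_k}\le\sqrt{3V_*/N}$. ∎

## C Proofs of the Lower Bounds

We use the inequality

$$
\mathrm{KL}(\mathrm{Ber}(q')\,\|\,\mathrm{Ber}(q))\le\frac{(q'-q)^2}{q(1-q)}
$$

and the Bretagnolle–Huber inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P'\|\mathbb P)}$.

In Theorems 6(b) and 7, we show one item at one position by filling the rest of the list with items of attraction probability zero. We reserve $K$ such items per constructed context. They add neither information nor conductance.

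**Proof of Theorem 5:** Let $\mu=1/(4K)$ in the CM and $\mu=1/4$ in the PBM. Let $\epsilon=\frac14\sqrt{|\mathcal E|/(nK\mu)}\le1/2$. Form $K$ disjoint pairs of items, and choose one *good* item from each pair uniformly and independently. Good items have attraction probability $\mu(1+\epsilon)$, and all others have $\mu$. Reveal the attraction indicators of all displayed items, which can only help the algorithm.

Each item is shown $nK/|\mathcal E|$ times in expectation. Two instances that differ in one pair thus have divergence at most $4nK\mu\epsilon^2/|\mathcal E|=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So for each pair, with probability at least $1/4$, the output's intersection with the pair is not exactly the good item.

The symmetric difference between the output and the good set therefore has expected size at least $K/4$. Both sets have $K$ items, so at least $K/8$ good items are missed in expectation. Each miss costs $\mu\epsilon$ in the PBM, and at least $\mu\epsilon(1-2\mu)^{K-1}\ge\mu\epsilon/2$ in the CM. The average error is at least $K\mu\epsilon/16=\frac1{64}\sqrt{K\mu|\mathcal E|/n}$. ∎

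**Proof of Theorem 6:** Take a potential $x$ with values in $[0,1]$, and $0<\epsilon\le1/2$. Let $x_\circ$ be the potential of the ground, or $0$ if there is no ground. With $s(k)$ the node of position $k$, define

$$
\theta'_u=\theta_ue^{-\epsilon(x_u-x_\circ)},\qquad p'_k=p_ke^{\epsilon(x_{s(k)}-x_\circ)}.
$$

This is a valid PBM with the same known parameters, and $q'_i=q_ie^{-\epsilon(x_{u_i}-x_{s_i})}$. Since $q_i\le1/2$ and $|e^z-1|\le1.3|z|$ for $|z|\le1/2$,

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le4\epsilon^2\sum_iq_i(x_{u_i}-x_{s_i})^2. \tag{10}
$$

Clipping does not increase energy, so a minimizer in (4) can be taken with values in $[0,1]$.

(a) Use the minimizer for $R=R(a,k,X)$, with $\epsilon=\frac12\min\{1,\sqrt{R\log(1/(8\eta))}\}$. The divergence (10) is at most $\log(1/(8\eta))$. The event $\tilde L>p_k\theta_{a,X}e^{-\epsilon}$ has probability at most $\eta$ under $\mathbb P'$. By Bretagnolle–Huber, its complement has probability at least $3\eta$ under $\mathbb P$. Finally, $e^{-\epsilon}\le1-2\epsilon/3$.

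(b) Choose position nodes with $R(s',s)=\Delta$, and let $\epsilon=\sqrt\Delta/2$. The new context has $K$ items with attraction probability $1/4$, each shown $M$ times at a position of node $s$. It has $K$ more with attraction probability $e^{\epsilon/2}/4$, each shown $M$ times at a position of node $s'$. This is the first PBM.

Take the minimizing potential with $x_{s'}=1$ and $x_s=0$. Extend it by $0$ on the first set of items and by $1$ on the second, which adds no energy. The perturbation above defines the second PBM, and (10) is at most $1$. Conductances change by a factor of at most $e^{1/2}<2$. By the triangle inequality for resistance, all $R_k\le2\Delta$ in both PBMs once $M$ is large.

In each PBM, one of the two sets is more attractive than all other items by a factor of at least $e^{\epsilon/2}$, and the two PBMs disagree on which. The normalized weights $p_k/\sum_jp_j$ in the two PBMs differ by a factor of at most $2$. For any list, the two errors, each divided by its own $V_*$, therefore sum to at least $(1-e^{-\epsilon/2})/2\ge\epsilon/8$. By Bretagnolle–Huber, the two expected relative errors sum to at least $\epsilon/(16e)$. ∎

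**Proof of Theorem 7:** Let

$$
h=\lceil\log_2K\rceil,\qquad M=\Big\lfloor\frac{K-2}{h-1}\Big\rfloor,\qquad\beta=K^{-2},\qquad\zeta=4^{-h},\qquad N=\frac1{4\beta\zeta}\le K^4 .
$$

For $\phi\in\{\pi/(2h),\pi/(6h)\}$, let $\xi_1,\dots,\xi_h$ be the numbers $\sin^2(\phi+j\pi/h)$, $j=0,\dots,h-1$, in any order. The sine product formula and its second logarithmic derivative give

$$
\prod_j\xi_j=4^{1-h}\sin^2(h\phi)\in\{4\zeta,\zeta\},\qquad\sum_j\frac1{\xi_j}=\frac{h^2}{\sin^2(h\phi)}\le4h^2. \tag{11}
$$

The function $\sin^{2r}z$ is a trigonometric polynomial of degree $r$ in $2z$. For $r<h$, summing it over these $h$ equally spaced points leaves only its constant term. So $\sum_j\xi_j^r$ does not depend on $\phi$, and in particular $\sum_j\xi_j=h/2$. By Newton's identities, no symmetric polynomial in $\xi$ of degree below $h$ depends on $\phi$.

*The instances.* In the first context, connect position $1$ to position $K$ by $M$ paths

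$$
s_0=1,\ b_1,\ s_1,\ b_2,\ \dots,\ b_h,\ s_h=K .
$$

Different paths use different items $b_j$ and different interior positions $s_j$. This takes $Mh\le2K$ items. Show $b_j$ exactly $N$ times at each of $s_{j-1}$ and $s_j$. Position $1$ and all unused positions have known $p_k=1$. Let $K_0\ge1$ be their number. All other positions are unknown.

Each path has its own ordering of $\xi$, and its parameters are

$$
p_{s_j}=\beta\,\xi_1\cdots\xi_j,\qquad\theta_{b_j}=\frac{\zeta}{\xi_1\cdots\xi_{j-1}},\qquad j=1,\dots,h .
$$

By (11), these lie in $[0,1]$ and all paths agree on $p_K$. The click probability of $b_j$ at $s_j$ is $\xi_j/(4N)$. At $s_{j-1}$, it is $1/(4N)$ for $j\ge2$ and $\zeta$ for $j=1$.

The second context has $K$ items with attraction probability $1/2$, each shown $NK$ times at position $1$. It has $K$ more with attraction probability $1/(4\sin^2(h\phi))\in\{1/4,1\}$, each shown $NK$ times at position $K$. Their click probability there is $1/(4N)$ for both values of $\phi$. The family consists of both values of $\phi$ and all orderings.

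*Resistances.* By (11), each path has resistance at most $4h+16h^2\le20h^2$. The paths are parallel, so the resistance from the ground to position $K$ is at most $20h^2/M=O(h^3/K)$. Each optimal item in the second context is within resistance $4/K$ of one of these two nodes.

Thus $R_k=O(h^3/K)$ at the known positions. At the other positions, $R_k=O(h^2)$ and $v_k\le K^{-2}$. Since $V_*\ge1/2$, both claims about resistance follow.

*Indistinguishability.* For each $\phi$, draw the orderings independently and uniformly. Only the clicks on $b_j$ at $s_j$ have a law that depends on the instance, and their counts are sufficient statistics. By Le Cam's Poisson approximation, each count is within total variation distance $1/(16N)$ of $\mathrm{Poi}(\xi_j/4)$. Replacing all of them by Poisson variables costs $O(K/N)=o(1)$.

On one path, the Poisson counts $(c_1,\dots,c_h)$ have probability

$$
e^{-h/8}\,\mathbb E\prod_j\frac{(\xi_j/4)^{c_j}}{c_j!},
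$$

where the expectation is over the ordering. This is a symmetric polynomial in $\xi$ of degree $\sum_jc_j$, so it does not depend on $\phi$ when $\sum_jc_j<h$. The remaining outcomes have probability

$$
\mathbb P(\mathrm{Poi}(h/8)\ge h)\le\frac{(h/8)^h}{h!}\le(e/8)^h\le2^{-h}.
$$

Over all paths, the two mixtures are within total variation distance $M2^{-h}+o(1)=o(1)$.

*Error.* The two values of $\phi$ make different sets of items optimal in the second context. At each known position, any item loses at least $1/4$ under one of the two values. No position can gain relative to the optimal list. The average expected error is therefore at least $(1-o(1))K_0/8$. Since $V_*\le K_0+1/K\le2K_0$ in every instance, some instance has expected error at least $V_*/20$ for large $K$. ∎
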